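# Coherence in Colocated MIMO Radar: A Proof Without Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of samples needed to complete the data matrix of a colocated MIMO radar depends on the coherence of that matrix. For Uniform Linear Arrays (ULAs), Kalogerias and Petropulu bounded this coherence explicitly and showed that it approaches its optimal value as the arrays grow. This paper gives a simpler proof of their theorem, with the same constants. A standard basis vector is projected onto the span of the steering vectors, and the largest coefficient of the projection is bounded by the triangle inequality. No eigenvalue estimate, matrix inverse or QR factorization is needed. The argument also covers arbitrary 2-dimensional arrays. One hypothesis of the original statement has a maximum where a minimum is required, and a counterexample shows that a correction is necessary.

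## I. Introduction

Matrix completion recovers a low rank matrix from a few of its entries, provided that its singular subspaces are not concentrated on a few coordinates. This requirement is measured by *coherence*, which enters the sample bounds of Candès and Recht [1] and of Candès and Tao [2].

In a colocated MIMO radar observing few targets, the matched filter outputs form a low rank matrix, so the receivers may forward only some of them [3]. The main theorem of Kalogerias and Petropulu [4, Theorem 3] supports this scheme by bounding the coherence for ULAs. Their proof uses two QR factorizations and a Singular Value Decomposition (SVD) to reduce the problem to the least eigenvalue of a Gram matrix. It then applies the trace inequalities of Wolkowicz and Styan [5] and two observations on the shape of the Dirichlet kernel.

The same kind of eigenvalue defines incoherence in the work of Chen and Chi [6], and it can be estimated in other ways. Ferreira [7] and Bazán [8] used Gershgorin's theorem (see the account in [9, Section 3.2.1]), while Moitra [10] and Aubel and Bölcskei [9] used large sieve methods. Combining the reduction with Gershgorin's theorem gives the simplest proof that we can assemble from earlier work.

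In this paper, we bypass the eigenvalue altogether. The contributions are the following:

1. We prove the coherence theorem, including its asymptotic conclusions, from one elementary inequality that yields both the rank and the coherence bound.
2. We obtain the theorem for arbitrary 2-dimensional arrays [4, Theorem 6] from the same proof.
3. We correct the condition on the number of targets, and assume only that the two denominators in the bound are positive.

The device of examining a largest coordinate is classical. It underlies the Lévy–Desplanques and Gershgorin theorems, and inequality (7) below is an instance of Varah's bound [11]. Diagonal dominance of Gram matrices is also a standard tool in sparse approximation [12]. Our observation is that applying this device directly to the projection makes the other steps unnecessary.

Section II fixes the definitions. Sections III and IV treat ULAs and arbitrary arrays, respectively. Section V compares the proofs and discusses sharpness. The counterexample is in the Appendix.

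## II. Background

### A. Subspace Coherence and the Incoherence Assumptions

**Definition 1 (Subspace Coherence [1]).** Let $W\subseteq\mathbb C^M$ have dimension $K\ge1$ and orthogonal projection $\mathbf P_W$, and let $\mathbf e_0,\dots,\mathbf e_{M-1}$ be the standard basis. The coherence of $W$ is

$$
\mu(W)\triangleq\frac MK\max_l\|\mathbf P_W\mathbf e_l\|_2^2 .
$$

Since $\sum_l\|\mathbf P_W\mathbf e_l\|_2^2=\operatorname{tr}\mathbf P_W=K$, we always have $\mu(W)\ge1$.

Consider an $M_r\times M_t$ matrix of rank $K$ with compact SVD $\sum_k\sigma_k\mathbf u_k\mathbf v_k^H$. Write $U$ for the span of the $\mathbf u_k$ and $V$ for the span of the $\mathbf v_k$. These are the ranges of the matrix and of its conjugate transpose. The recovery guarantees of [1] rest on two assumptions.

**A0:** $\ \max\{\mu(U),\mu(V)\}\le\mu_0$.

**A1:** Every entry of $\sum_k\mathbf u_k\mathbf v_k^H$ has modulus at most $\mu_1\sqrt{K/(M_rM_t)}$.

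### B. The Data Matrix of a Colocated MIMO Radar

Suppose that there are $M_t$ transmission antennas, $M_r$ reception antennas and $K$ targets at angles $\theta_0,\dots,\theta_{K-1}$. The noiseless data matrix is [3], [4]

$$
\boldsymbol\Delta=\mathbf X_r\mathbf D\mathbf X_t^T\in\mathbb C^{M_r\times M_t}.
$$

Here $\mathbf D$ is a $K\times K$ diagonal matrix whose diagonal entries, all nonzero, carry the reflection coefficients and Doppler phases. For ULAs with spacings $d_t,d_r$ and wavelength $\lambda$, the steering matrices are given, for $i\in\{t,r\}$, by

$$
\mathbf X_i(l,k)=e^{j2\pi l\alpha_k^i},\qquad \alpha_k^i\triangleq\frac{d_i\sin\theta_k}{\lambda},\qquad 0\le l<M_i,\quad 0\le k<K.
$$

## III. Coherence of $\boldsymbol\Delta$ for a Pair of ULAs

Let $g(x)$ be the distance from $x$ to the nearest integer. Following [4], define

$$
\xi_i\triangleq\min_{k\ne n}g(\alpha_k^i-\alpha_n^i),\qquad
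\beta_{\xi_i}(M_i)\triangleq\sup_{x\in[\xi_i,1/2]}\frac{\sin^2(\pi M_ix)}{\sin^2(\pi x)},
\tag{1}
$$

and $\xi\triangleq\min\{\xi_t,\xi_r\}$. The quotient is extended continuously to $x=0$. For $K=1$, we set $\xi_i=1/2$.

**Theorem 1 (ULA Coherence Bound; cf. [4, Theorem 3]).**

*(a) Put $b_i=\sqrt{\beta_{\xi_i}(M_i)}$, and suppose that*

$$
(K-1)\,b_i<M_i\qquad\text{for both } i\in\{t,r\}.
\tag{2}
$$

*This holds, in particular, if $K\le\min_i M_i/b_i$. Then $\boldsymbol\Delta$ has rank $K$ and satisfies A0 and A1 with*

$$
\mu_0=\max_{i\in\{t,r\}}\frac{M_i}{M_i-(K-1)b_i},\qquad \mu_1=\mu_0\sqrt K .
\tag{3}
$$

*(b) If $\xi>0$, then*

$$
\beta_\xi\triangleq\sup_{x\in[\xi,1/2],\ M\in(0,\infty)}\frac{\sin^2(\pi Mx)}{\sin^2(\pi x)}=\frac1{\sin^2(\pi\xi)},
\tag{4}
$$

*and (a) remains true with $b_t=b_r=\sqrt{\beta_\xi}$. In particular, this version applies whenever $\min_iM_i\ge K\sqrt{\beta_\xi}$.*

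*(c) If $\xi\ge\xi_0>0$ and $\varepsilon>0$, then $\mu(U)$ and $\mu(V)$ lie in $[1,1+\varepsilon]$ as soon as*

$$
\min_iM_i\ge\Big(1+\frac1\varepsilon\Big)\frac{K-1}{\sin(\pi\xi_0)}.
\tag{5}
$$

*Thus, for fixed $K$ and $\xi_0$, both coherences tend to the optimal value $1$ as $M_t,M_r\to\infty$.*

*Remark 1.* The hypothesis of (a) is printed in [4] as $K\le\max_iM_i/b_i$. The proof there divides by both denominators in (3), so it also needs (2). The printed hypothesis allows one denominator to be negative, and the Appendix shows that the conclusion can then fail. Theorem 1 covers every case in which both are positive. It is deterministic, so for random angles its conclusions hold almost surely whenever its hypotheses do.

The following lemma contains the main step.

**Lemma 1 (Largest Coefficient Bound).** *Let $\mathbf X\in\mathbb C^{M\times K}$ have entries of modulus $1$, and let its columns satisfy $|\mathbf x_k^H\mathbf x_n|\le b$ for $k\ne n$. If $L\triangleq M-(K-1)b>0$, then $\mathbf X$ has rank $K$ and its range $W$ satisfies*

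$$
\mu(W)\le M/L.
\tag{6}
$$

*Proof.* Given $\mathbf c\in\mathbb C^K$, let $c_k$ be an entry of largest modulus. By the triangle inequality,

$$
|\mathbf x_k^H\mathbf X\mathbf c|\ \ge\ M|c_k|-b\sum_{n\ne k}|c_n|\ \ge\ L|c_k|.
\tag{7}
$$

Hence $\mathbf X\mathbf c=\mathbf 0$ forces $\mathbf c=\mathbf 0$, and the rank is $K$.

Now choose $\mathbf c$ with $\mathbf X\mathbf c=\mathbf P_W\mathbf e_l$. Since $\mathbf x_k\in W$, the left side of (7) equals $|\mathbf x_k^H\mathbf e_l|=1$. Every entry of $\mathbf c$ therefore has modulus at most $1/L$, and

$$
\|\mathbf P_W\mathbf e_l\|_2^2=\mathbf e_l^H\mathbf P_W\mathbf e_l=\sum_n\mathbf X(l,n)\,c_n\le K/L. \qquad\blacksquare
$$

*Proof of Theorem 1.* We first check that the lemma applies to the steering matrices, and then pass to $\boldsymbol\Delta$.

*1) Inner Products of the Steering Vectors:* For $k\ne n$, put $x=g(\alpha_k^i-\alpha_n^i)\in[\xi_i,1/2]$. The inner product of columns $k$ and $n$ of $\mathbf X_i$ is a geometric sum, with modulus

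$$
\Big|\sum_{l=0}^{M_i-1}e^{j2\pi lx}\Big|=\Big|\frac{\sin(\pi M_ix)}{\sin(\pi x)}\Big|\le b_i .
$$

The inequality holds by definition for either choice of $b_i$. The quotient in (4) is at most $1/\sin^2(\pi\xi)$, with equality at $x=\xi$ and $M=1/(2\xi)$. This proves (4).

*2) Passage to $\boldsymbol\Delta$:* By (2) and Lemma 1, both steering matrices have rank $K$. Thus $\mathbf D\mathbf X_t^T$ and $\mathbf D^H\mathbf X_r^H$ map onto $\mathbb C^K$, so $U$ is the range of $\mathbf X_r$ and $V$ is the range of the entrywise conjugate $\overline{\mathbf X}_t$. Conjugation preserves the hypotheses of the lemma, so (6) gives A0.

As in [1], A1 then follows from the Cauchy–Schwarz inequality:

$$
\Big|\sum_k\mathbf u_k(l)\overline{\mathbf v_k(m)}\Big|
\le\|\mathbf P_U\mathbf e_l\|_2\,\|\mathbf P_V\mathbf e_m\|_2
\le\frac{\mu_0K}{\sqrt{M_rM_t}}
=\mu_1\sqrt{\frac K{M_rM_t}} .
$$

This proves (a) and (b). Finally, (4) and (5) give $M_i-(K-1)\sqrt{\beta_\xi}\ge M_i/(1+\varepsilon)$, so (c) follows from (b). $\blacksquare$

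## IV. Coherence of $\boldsymbol\Delta$ for General 2D Arrays

Let antenna $l$ of array $i$ be located at $\mathbf r_i(l)\in\mathbb R^2$, measured in wavelengths. With $\mathcal T(\theta)\triangleq[\cos\theta\ \ \sin\theta]^T$, the steering matrices become $\mathbf X_i(l,k)=\exp\big(j2\pi\,\mathbf r_i^T(l)\mathcal T(\theta_k)\big)$.

**Theorem 2 (2D Coherence Bound; cf. [4, Theorem 6]).** *Let the nonempty set $\mathcal A\subseteq\mathbb R^2$ contain $(\theta_k,\theta_n)$ for all $k\ne n$, and put*

$$
b_i=\sup_{(x,y)\in\mathcal A}\Big|\sum_{l=0}^{M_i-1}e^{j2\pi\,\mathbf r_i^T(l)(\mathcal T(x)-\mathcal T(y))}\Big| .
$$

*If (2) holds, then $\boldsymbol\Delta$ has rank $K$ and satisfies A0 and A1 with the constants (3).*

*Proof.* The entries of $\mathbf X_i$ have modulus $1$, and $b_i$ bounds the moduli of the inner products of distinct columns. Part 2 of the preceding proof uses nothing else. $\blacksquare$

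The correction in Remark 1 applies to [4, Theorem 6] as well.

## V. Discussion and an Example

To compare with the Gershgorin argument mentioned in the Introduction, let $\mathbf G=\mathbf X^H\mathbf X$ in the setting of Lemma 1. In its most economical form, with the factorizations of [4] removed, that argument reads

$$
\|\mathbf P_W\mathbf e_l\|_2^2
=\mathbf e_l^H\mathbf X\mathbf G^{-1}\mathbf X^H\mathbf e_l
\le\frac K{\lambda_{\min}(\mathbf G)}
\le\frac KL .
$$

Its three steps use the formula for an orthogonal projection, the spectral bound for a Hermitian quadratic form, and Gershgorin's theorem. The last of these is itself proved by examining the largest coordinate of an eigenvector. Lemma 1 examines the largest coefficient of $\mathbf P_W\mathbf e_l$ instead. This removes the first two ingredients, and the whole proof is about as long as a proof of the third alone. In addition, identity (4) replaces the study of the lobes of the Dirichlet kernel in [4].

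The large sieve approach gives $\lambda_{\min}(\mathbf X_i^H\mathbf X_i)\ge M_i-1/\xi_i$ for ULAs [9, Eq. (32)], which is preferable when there are many targets. However, it rests on a generalized Hilbert inequality, and it does not recover (3) for all $K$. For example, when $K=2$, the bound (3) subtracts only $b_i\le1/\sin(\pi\xi_i)\le1/(2\xi_i)$ from $M_i$.

The constant in Lemma 1 is attained for every $K\ge2$.

**Example 1.** Take $\mathbf X(l,k)=e^{j2\pi lk/K}$ and $M=qK+K-1$, with $q\ge1$ an integer. Since $K$ divides $M+1$, distinct columns have inner products of modulus $1$. We may therefore take $b=1$ and $L=qK$. The range $W$ consists of the $K$-periodic vectors, and $\mathbf P_W$ averages over each residue class of indices modulo $K$. The smallest class has $q$ members, so $\mu(W)=M/(Kq)=M/L$.

## VI. Conclusion

The coherence bounds of Kalogerias and Petropulu follow from the triangle inequality applied to the coefficients of a projection. The argument uses only that the steering vectors have entries of modulus one and small mutual inner products. It therefore treats linear and planar arrays together, and the array geometry enters only through those inner products.

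## Appendix: Failure of the Condition with a Maximum

Take $K=3$, $M_r=4$, $M_t=36$ and $d_r=d_t=\lambda/2$, and let the sines of the target angles be $-1/4$, $0$ and $1/4$. Then $\xi_r=\xi_t=1/8$. Both suprema in (1) are attained at $x=1/8$, so

$$
b_r=b_t=b\triangleq1/\sin(\pi/8)\in(2,3).
$$

The condition $K\le\max_iM_i/b_i$ holds because $36/b>12$. Since $4-2b<0$, formula (3) gives

$$
\mu_0=\frac{36}{36-2b}<\frac65 .
$$

Both steering matrices are Vandermonde matrices with the three distinct nodes $1$ and $e^{\pm j\pi/4}$. They have rank $3$, so $U$ is the range of $\mathbf X_r$. With $a=1+\sqrt2$, these nodes are the roots of

$$
(z-1)(z^2-\sqrt2\,z+1)=z^3-az^2+az-1 .
$$

Hence $U$ is the orthogonal complement in $\mathbb C^4$ of $\mathbf w=[-1,\ a,\ -a,\ 1]^T$. As $\|\mathbf w\|_2^2=2+2a^2>10$,

$$
\mu(U)\ge\frac43\|\mathbf P_U\mathbf e_0\|_2^2=\frac43\Big(1-\frac1{\|\mathbf w\|_2^2}\Big)>\frac65>\mu_0 .
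$$

Thus A0 fails. $\blacksquare$

## References

[1] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, pp. 717–772, 2009.

[2] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2053–2080, 2010.

[3] S. Sun, W. U. Bajwa and A. P. Petropulu, "MIMO-MC radar: A MIMO radar approach based on matrix completion," arXiv:1409.3954.

[4] D. S. Kalogerias and A. P. Petropulu, "Matrix completion in colocated MIMO radar: Recoverability, bounds & theoretical guarantees," arXiv:1308.4994, 2013. Statements and numbering refer to the arXiv text.

[5] H. Wolkowicz and G. P. H. Styan, "Bounds for eigenvalues using traces," *Linear Algebra Appl.*, vol. 29, pp. 471–506, 1980.

[6] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," arXiv:1304.8126.

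[7] P. J. S. G. Ferreira, "Super-resolution, the recovery of missing samples, and Vandermonde matrices on the unit circle," in *Proc. Workshop on Sampling Theory and Applications*, 1999.

[8] F. S. V. Bazán, "Conditioning of rectangular Vandermonde matrices with nodes in the unit disk," *SIAM J. Matrix Anal. Appl.*, vol. 21, pp. 679–693, 2000.

[9] C. Aubel and H. Bölcskei, "Vandermonde matrices with nodes in the unit disk and the large sieve," arXiv:1701.02538.

[10] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. ACM Symposium on Theory of Computing*, 2015.

[11] J. M. Varah, "A lower bound for the smallest singular value of a matrix," *Linear Algebra Appl.*, vol. 11, pp. 3–5, 1975.

[12] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.
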